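# A Damped Weighted Gradient-Based Iterative Algorithm for Generalized Coupled Conjugate and Transpose Sylvester Matrix Equations, with a Rate Governed by Cancellation between Terms

Claude

*Autonomous unpublished manuscript*

**Abstract:** We damp each term of the weighted, relaxed gradient-based iterative (WRGI) algorithm by its own resolvent. After one eigendecomposition per coefficient matrix, a damped step uses twice as many matrix products as a WRGI step. For every uniquely solvable system, the damped algorithm converges for arbitrary positive step sizes, which may differ from term to term. A cyclic version with geometrically varying step sizes reduces the weighted residual by a factor $\xi$ in $O(\nu J^{3/2}\ln(2J)\ln(1/\xi))$ steps, in exact arithmetic. Here $\nu$ measures cancellation between the terms, $\hat\kappa\ge\nu$ is the condition number formed with the largest term in place of the whole operator, and $J=\max\{1,\lceil\log_2(\hat\kappa/\nu)\rceil\}$. For bounded $\nu$, the count is therefore polylogarithmic in $\hat\kappa$, whereas the bounds for WRGI and conjugate gradient least squares are quadratic and linear in the condition number. No commutativity, symmetry or definiteness is assumed. For methods that act through functions of single terms, we prove a worst-case lower bound of order $\nu\ln(\hat\kappa/\nu^2)$ at a tolerance depending only on $\nu$.

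**Keywords:** generalized coupled conjugate and transpose Sylvester matrix equations; gradient-based iterative algorithm; step size factor; convergence factor; alternating direction method

**MSC:** 15A24; 65F10; 65F45

## 1. Introduction

Linear matrix equations with several terms arise in control theory and in the discretization of differential equations [2]. This paper concerns the generalized coupled conjugate and transpose Sylvester matrix equations

$$\sum_{j=1}^{l}\left(A_{ij}X_jB_{ij}+C_{ij}\overline{X_j}D_{ij}+E_{ij}X_j^TF_{ij}+G_{ij}X_j^HH_{ij}\right)=M_i,\qquad i=1,\dots,s,\tag{1}$$

with complex matrices of compatible sizes.

Following the hierarchical identification principle of Ding and Chen [3], Wu et al. [1] constructed the WRGI algorithm for Equation (1). It has weights $\alpha_1,\dots,\alpha_s$ and one step size $\mu$. For a uniquely solvable system, their Theorems 3 and 4 give the step size range and the optimized convergence factor

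$$0<\mu<\frac{8}{\|T^{1/2}R\|_2^2},\qquad \frac{\operatorname{cond}^2(T^{1/2}R)-1}{\operatorname{cond}^2(T^{1/2}R)+1},$$

where $R$ is a real Kronecker matrix of the system and $T$ contains the weights. Restricted to real representations of complex matrices, $T^{1/2}R$ is the weighted real-linear operator of Equation (1). We denote the condition number of this operator by $\kappa$, so that $\kappa\le\operatorname{cond}(T^{1/2}R)$. WRGI is the Landweber iteration for this operator, and for large $\kappa$ it needs order $\kappa^2\ln(1/\xi)$ steps in the worst case to reach the tolerance $\xi$. The use of different step sizes for different terms was left open in Remark 1 of [1].

Further relaxed and modified gradient algorithms appear in [4,5]. Conjugate gradient least squares (CGLS) methods [6] lower the bound to $O(\kappa\ln(1/\xi))$, and optimal weights [7] make $\kappa$ as small as scaling permits. For general linear systems accessed only through products with the operator and its adjoint, this order is optimal [8,9].

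Other methods use the coefficient matrices themselves. Square systems with two terms per equation can be solved directly [10], and equations with more terms are often split into a Sylvester part and a remainder [11,12]. The closest earlier results concern the alternating direction implicit (ADI) method [13]. With varying shifts, its iteration count is logarithmic in the condition number, but the classical theory requires commuting terms [14]. Widlund [15] treated particular noncommuting elliptic difference operators. Splitting methods dispense with commutativity [16], but their general bound for positive definite terms grows like the square root of the condition number [17].

We obtain a polylogarithmic bound for systems of the form

$$\sum_{t:\,i(t)=i}L_t(X_{j(t)})=M_i,\quad i=1,\dots,s,\qquad L_t(X)=A_tX^{\#_t}B_t,\quad t=1,\dots,m,\tag{2}$$

where $X^{\#_t}$ is one of $X,\overline X,X^T,X^H$. Equation (1) is the case $m=4sl$. The bound involves a *cancellation number* $\nu$. For one equation in one unknown with an invertible operator, $\nu$ is the least number such that

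$$m\sum_t\|L_tX\|^2\le\nu^2\Big\|\sum_tL_tX\Big\|^2,\qquad m\sum_t\|L_t^*Y\|^2\le\nu^2\Big\|\sum_tL_t^*Y\Big\|^2\tag{3}$$

for all $X$ and $Y$. It can stay bounded while the coefficient matrices and the system become arbitrarily ill conditioned. Assuming only that Equation (2) has a unique solution, we prove the following:

- A damped WRGI algorithm converges for every choice of positive step sizes, one per term. A suitable common scaling of these gives a convergence factor of at most $1-1/(4\nu\hat\kappa)$ (Theorem 1).
- A cyclic version halves the residual in $O(\nu J^{3/2}\ln(2J))$ steps (Theorem 2). For Equation (1), the step sizes can be chosen so that $J\le1+\log_2(2\sqrt s\,\kappa)$. Neither $\nu$ nor $\hat\kappa$ has to be known (Corollary 2).
- For methods acting through functions of single terms, neither the factor $\nu$ nor a logarithmic dependence on $\hat\kappa$ can be removed (Theorem 3).

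Several ingredients are classical: the product space formulation [18], inexact proximal steps [19], geometric shifts [13], the coarse-to-fine sweep of cascadic multigrid [20], and Chebyshev acceleration [22]. Inequalities like (3) are known as coercive estimates for sums of operators [21]. To our knowledge, the new point is that these inequalities alone give a polylogarithmic iteration count.

Section 2 collects the definitions and lemmas. Section 3 presents the algorithms and their convergence analysis. Section 4 contains an example and the lower bound, and Section 5 concludes.

## 2. Preliminaries

We use the following notation:

- Matrix spaces are real Euclidean spaces with $\langle X,Y\rangle=\operatorname{Re}\operatorname{tr}(X^HY)$, and a star denotes the adjoint.
- $\|z\|_{\mathcal P}^2=\langle\mathcal Pz,z\rangle$ for a positive definite operator $\mathcal P$.
- $\mathsf T_p$ is the Chebyshev polynomial of the first kind of degree $p$.
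- In a formula about the term $t$, the letters $i$ and $j$ abbreviate $i(t)$ and $j(t)$.
- $q_i\ge1$ is the number of terms in equation $i$.

**Lemma 1.** *Let $L(X)=AX^{\#}B$. Let $A^HA=P\operatorname{diag}(\lambda_a)P^H$ and $BB^H=Q\operatorname{diag}(\lambda'_b)Q^H$, with $P$ and $Q$ unitary. Then $L^*(Y)=(A^HYB^H)^{\#}$, and for $\gamma,c>0$,*

$$(\gamma^2I+cL^*L)^{-1}(X)=(PKQ^H)^{\#},\qquad K_{ab}=\frac{(P^HX^{\#}Q)_{ab}}{\gamma^2+c\lambda_a\lambda'_b}.$$

**Proof.** The map $\#$ is an isometric involution, hence self-adjoint. This gives the formula for $L^*$, and $(L^*L(X))^{\#}=A^HAX^{\#}BB^H$. The change of variable $X\mapsto P^HX^{\#}Q$ makes this map diagonal. □

**Lemma 2** ([22])**.** *Let $\mathcal G$ be an affine map with fixed point $v^\sharp$ and linear part $\mathcal T/\beta$. Suppose that $\beta>1$ and that $\mathcal T$ is a self-adjoint contraction for some inner product. Define*

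$$v_1=\mathcal G(v_0),\qquad v_{p+1}=\frac{2\beta\,\mathsf T_p(\beta)\,\mathcal G(v_p)-\mathsf T_{p-1}(\beta)\,v_{p-1}}{\mathsf T_{p+1}(\beta)}.\tag{4}$$

*Then $\|v_N-v^\sharp\|\le\|v_0-v^\sharp\|/\mathsf T_N(\beta)$ in the corresponding norm.*

**Proof.** By induction, $v_p-v^\sharp=\mathsf T_p(\mathcal T)(v_0-v^\sharp)/\mathsf T_p(\beta)$. Also $|\mathsf T_p|\le1$ on $[-1,1]$. □

The algorithms keep one copy $Z_t$ of the unknown $X_{j(t)}$ for each term.

**Definition 1.** *Fix weights $\alpha_i>0$ and step sizes $\mu_t>0$, and put*

$$c_j=\sum_{t:\,j(t)=j}\frac{\alpha_{i(t)}}{\mu_t},\qquad \omega_t=\frac{\alpha_i}{\mu_tc_j}.$$

*Unknowns $x=(X_j)$, right-hand sides $y=(Y_i)$, copies $z=(Z_t)$ and term values $w=(W_t)$ carry the norms*

$$\|x\|^2=\sum_jc_j\|X_j\|^2,\quad\|y\|^2=\sum_i\alpha_i\|Y_i\|^2,\quad\|z\|^2=\sum_t\frac{\alpha_i}{\mu_t}\|Z_t\|^2,\quad\|w\|^2=\sum_tq_i\alpha_i\|W_t\|^2.$$

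*Define*

$$(\mathcal Ux)_t=X_j,\quad(\mathcal Vy)_t=Y_i/q_i,\quad(\mathcal Dz)_t=L_t(Z_t),$$

$$\mathcal B=\mathcal V^*\mathcal D,\quad\mathcal L=\mathcal B\,\mathcal U,\quad\mathcal Q=I-\mathcal U\mathcal U^*.$$

The maps $\mathcal U$ and $\mathcal V$ are isometries, so $\mathcal Q$ is an orthogonal projection. Direct calculation gives

$$(\mathcal U^*z)_j=\sum_{j(t)=j}\omega_tZ_t,\qquad(\mathcal V^*w)_i=\sum_{i(t)=i}W_t,\qquad(\mathcal D^*w)_t=q_i\mu_tL_t^*(W_t).\tag{5}$$

Thus Equation (2) reads $\mathcal Lx=f$ with $f=(M_i)$. From now on, **Equation (2) is assumed to have a unique solution $x^*$**. Then $\mathcal L$ is injective, but it need not be surjective.

**Definition 2.** *Let $\sigma$ be the least singular value of $\mathcal L$, and put*

$$\Delta=\|\mathcal D\|=\max_t\sqrt{q_i\mu_t}\,\|A_t\|_2\|B_t\|_2,\qquad\hat\kappa=\Delta/\sigma.$$

*The cancellation number $\nu$ is the least number such that*

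$$\|\mathcal D\,\mathcal Ux\|\le\nu\|\mathcal Lx\|\ \text{ for all }x,\qquad\|\mathcal B^*y\|\le\nu\|\mathcal L^*y\|\ \text{ for all }y\in\operatorname{range}\mathcal L.\tag{6}$$

For $s=l=1$, $\alpha_1=\mu_t=1$ and invertible $\mathcal L$, condition (6) is exactly (3). In that case $\hat\kappa=m\max_t\|L_t\|/\sigma_{\min}(\sum_tL_t)$.

**Lemma 3.** $1\le\nu\le\hat\kappa\le\nu\operatorname{cond}(\mathcal L)/\sqrt{\min_t\omega_t}$.

**Proof.** The first inequality follows from $\|\mathcal Lx\|\le\|\mathcal D\,\mathcal Ux\|$. The second follows from $\|\mathcal D\,\mathcal U\|,\|\mathcal B\|\le\Delta$, together with $\|\mathcal Lx\|\ge\sigma\|x\|$ and $\|\mathcal L^*y\|\ge\sigma\|y\|$ for $y\in\operatorname{range}\mathcal L$. Taking $x$ with only the block $j(t)$ nonzero shows that $\|\mathcal D\,\mathcal U\|^2\ge\omega_tq_i\mu_t\|L_t\|^2$ for each $t$. Since $\|\mathcal D\,\mathcal U\|\le\nu\|\mathcal L\|$, the third inequality follows. □

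For $\gamma>0$, define

$$\mathcal A_\gamma=\mathcal B^*\mathcal B+\gamma^2\mathcal Q,\qquad\mathcal N_\gamma=\mathcal D^*\mathcal D+\gamma^2I.$$

Then $\mathcal A_\gamma\preceq\mathcal N_\gamma$. Moreover, $\mathcal A_\gamma$ is positive definite, because $\mathcal Qz=0$ and $\mathcal Bz=0$ force $z=\mathcal Ux$ with $\mathcal Lx=0$.

The analysis rests on a splitting that does not depend on $\gamma$. Put

$$\mathcal H=\{h:\ \mathcal Bh\perp\operatorname{range}\mathcal L\}.$$

**Lemma 4.** *Every $z$ has a unique representation $z=\mathcal Uu+h$ with $h\in\mathcal H$. For every $\gamma>0$, the following hold.*

*(i) The two summands are $\mathcal A_\gamma$-orthogonal, and $\|z\|^2_{\mathcal A_\gamma}=\|\mathcal Lu\|^2+\|h\|^2_{\mathcal A_\gamma}$.*

*(ii) $\|h\|\le\nu\|\mathcal Qh\|$.*

*(iii) Put $\Phi_0z=(\gamma\,\mathcal Uu,\ \mathcal Dh)$ and $\Phi_1z=(\gamma h,\ \mathcal D\,\mathcal Uu)$. Then*

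$$\mathcal N_\gamma=(\Phi_0+\Phi_1)^*(\Phi_0+\Phi_1),\qquad\|\Phi_1z\|\le\nu\|z\|_{\mathcal A_\gamma}.$$

**Proof.** The condition $z-\mathcal Uu\in\mathcal H$ says that $u$ is the least squares solution of $\mathcal Lu=\mathcal Bz$, which is unique. Part (i) follows from $\mathcal Q\,\mathcal U=0$ and $\langle\mathcal Lu,\mathcal Bh\rangle=0$.

For (ii), put $g=\mathcal U^*h$ and choose $y\in\operatorname{range}\mathcal L$ with $\mathcal L^*y=g$. Then $\mathcal B^*y=\mathcal Ug+\mathcal Q\mathcal B^*y$ is an orthogonal sum. Hence (6) gives $\|\mathcal Q\mathcal B^*y\|^2\le(\nu^2-1)\|g\|^2$. Since

$$0=\langle y,\mathcal Bh\rangle=\|g\|^2+\langle\mathcal Q\mathcal B^*y,\mathcal Qh\rangle,$$

we obtain $\|g\|\le\sqrt{\nu^2-1}\,\|\mathcal Qh\|$. Now use $\|h\|^2=\|g\|^2+\|\mathcal Qh\|^2$.

For (iii), note that $(\Phi_0+\Phi_1)z=(\gamma z,\mathcal Dz)$. By (ii), (6) and (i),

$$\|\Phi_1z\|^2\le\nu^2\big(\gamma^2\|\mathcal Qh\|^2+\|\mathcal Lu\|^2\big)\le\nu^2\|z\|^2_{\mathcal A_\gamma}.\qquad\square$$

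## 3. The Damped WRGI Algorithm and Its Convergence Analysis

Hierarchical identification assigns a small equation $L_t(Z)=\Pi_t$ to each term. WRGI applies one gradient step to each of these and averages the results. We instead solve each small equation in the regularized least squares sense, and keep the copies for the next step. With $X_j$ the current average and $R_i$ the current residual, the new copy minimizes

$$q_i\|L_t(Z)-\Pi_t\|^2+\frac{\gamma^2}{\mu_t}\|Z-X_j\|^2,\qquad\Pi_t=L_t(Z_t)+R_i/q_i.$$

> **Algorithm 1: The damped WRGI algorithm**
>
> **Step 1.** Choose $\alpha_i,\mu_t,\gamma>0$ and initial copies $Z_t$. Compute the eigendecompositions in Lemma 1.
>
> **Step 2.** Form $X_j=\sum_{j(t)=j}\omega_tZ_t$ and $R_i=M_i-\sum_{i(t)=i}L_t(Z_t)$.
>
> **Step 3.** For all $t$, set
> $$Z_t\leftarrow Z_t+(\gamma^2I+q_i\mu_tL_t^*L_t)^{-1}\big(\gamma^2(X_j-Z_t)+\mu_tL_t^*(R_i)\big).$$
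>
> **Step 4.** Return to Step 2 until $(X_j)$ meets the stopping criterion.

We call one pass through Steps 2 and 3 a *step*. By (5), a step is the map

$$\mathcal S_\gamma(z)=z+\mathcal N_\gamma^{-1}(\mathcal B^*f-\mathcal A_\gamma z).\tag{7}$$

**Remark 1.** For Equation (1), take $\sum_i\alpha_i=1$, $\mu_t=\mu$ and $\gamma=1$, and start from equal copies. If the inverse in Step 3 is omitted, the average of the new copies is exactly the WRGI iterate of [1]. By Lemma 1, a damped step uses eight matrix products per term, against four for WRGI. No Kronecker product is formed.

The damping removes the restriction on the step sizes.

**Theorem 1.** *Suppose that Equation (2) has a unique solution $x^*$. For all $\alpha_i,\mu_t,\gamma>0$ and all initial copies, Algorithm 1 converges to $z^*=\mathcal Ux^*$, and*

$$\|\mathcal S_\gamma(z)-z^*\|_{\mathcal N_\gamma}\le\left[1-\Big(\nu+\max\Big\{\frac\gamma\sigma,\frac{\nu\Delta}\gamma\Big\}\Big)^{-2}\right]\|z-z^*\|_{\mathcal N_\gamma}.$$

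*For $\gamma=\sqrt{\nu\sigma\Delta}$, the factor is at most $1-1/(4\nu\hat\kappa)$.*

**Proof.** We have $\mathcal A_\gamma z^*=\mathcal B^*f$, so each step multiplies the error by $I-\mathcal N_\gamma^{-1}\mathcal A_\gamma$. This operator is self-adjoint and positive semidefinite in the $\mathcal N_\gamma$ inner product. By Lemma 4(i) and (ii), for any $z=\mathcal Uu+h$,

$$\|\Phi_0z\|^2=\gamma^2\|u\|^2+\|\mathcal Dh\|^2\le\frac{\gamma^2}{\sigma^2}\|\mathcal Lu\|^2+\frac{\nu^2\Delta^2}{\gamma^2}\|h\|_{\mathcal A_\gamma}^2\le\max\Big\{\frac\gamma\sigma,\frac{\nu\Delta}\gamma\Big\}^2\|z\|^2_{\mathcal A_\gamma}.$$

Lemma 4(iii) then gives

$$\|z\|_{\mathcal N_\gamma}\le\big(\nu+\max\{\gamma/\sigma,\nu\Delta/\gamma\}\big)\|z\|_{\mathcal A_\gamma}.$$

This is the required lower bound on the spectrum of $\mathcal N_\gamma^{-1}\mathcal A_\gamma$. For the stated $\gamma$, the constant equals $\nu+\sqrt{\nu\hat\kappa}\le2\sqrt{\nu\hat\kappa}$. □

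A single value of $\gamma$ must compromise between the two ends of the spectrum. We therefore let $\gamma$ double from one stage to the next, which amounts to dividing all step sizes by four.

> **Algorithm 2: One cycle of the cyclic damped WRGI algorithm**
>
> **Step 1.** Given an approximation $x$, a number $\bar\nu\ge1$ and an integer $J\ge1$, put
> $$\delta=\frac1{12\bar\nu\sqrt J},\qquad\beta=1+2\delta^2,\qquad N=\big\lceil7\bar\nu\sqrt J\ln(100\sqrt J)\big\rceil,\qquad z_0=\mathcal Ux.$$
>
> **Step 2.** For $k=1,\dots,J$, put $\gamma_k=2^{k-J}\Delta$ and
> $$\mathcal G(v)=\beta^{-1}\big(2\mathcal S_{\gamma_k}(v)-v+2\delta^2z_{k-1}\big).$$
> Run the recurrence (4) from $v_0=z_{k-1}$, and set $z_k=v_N$.
>
> **Step 3.** Return the weighted average $x^+=\mathcal U^*z_J$.

A cycle uses $JN$ steps. The next lemma shows that each stage nearly decouples along the splitting of Lemma 4. For a stage with parameter $\gamma$, define

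$$\mathcal P_0=\mathcal A_\gamma+\delta^2\Phi_0^*\Phi_0,\qquad\|\cdot\|_0=\|\cdot\|_{\mathcal P_0}.$$

The splitting is $\mathcal P_0$-orthogonal, and

$$\|\mathcal Uu+h\|_0^2=\big(\|\mathcal Lu\|^2+\delta^2\gamma^2\|u\|^2\big)+\big(\|h\|^2_{\mathcal A_\gamma}+\delta^2\|\mathcal Dh\|^2\big).\tag{8}$$

**Lemma 5.** *Let $\bar\nu\ge\nu$. At stage $k$, put $\gamma=\gamma_k$, $e=z^*-z_{k-1}$ and $d^0=\mathcal P_0^{-1}\mathcal A_\gamma e$. Then*

$$\|(z_k-z_{k-1})-d^0\|_0\le\frac{\|d^0\|_0}{8\sqrt J}.$$

**Proof.** We omit the subscript $\gamma$. Put $\mathcal P=\mathcal A+\delta^2\mathcal N$ and $d=\mathcal P^{-1}\mathcal Ae$.

By (7), the map $\mathcal G$ has the fixed point $z_{k-1}+d$ and the linear part $(I-2\mathcal N^{-1}\mathcal A)/\beta$. The operator $\mathcal N^{-1}\mathcal A$ has its spectrum in $[0,1]$. It is self-adjoint in the $\mathcal P$ inner product, because $\mathcal P\mathcal N^{-1}\mathcal A=\mathcal A\mathcal N^{-1}\mathcal A+\delta^2\mathcal A$. Since $\delta\le1/12$,

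$$\mathsf T_N(\beta)=\cosh(2N\operatorname{arsinh}\delta)\ge\tfrac12\exp(1.9N\delta)\ge50\sqrt J.$$

Lemma 2 therefore gives

$$\|(z_k-z_{k-1})-d\|_{\mathcal P}\le\zeta\|d\|_{\mathcal P},\qquad\zeta=\frac1{50\sqrt J}.\tag{9}$$

Next we compare $\mathcal P$ with $\mathcal P_0$. Put $\tau=\delta\nu$ and $\rho=\tau+\tau^2$, so that $\rho\le13/(144\sqrt J)$. By Lemma 4(iii),

$$\mathcal P-\mathcal P_0=\delta^2(\Phi_0^*\Phi_1+\Phi_1^*\Phi_0+\Phi_1^*\Phi_1).$$

The bound on $\Phi_1$ and the Cauchy–Schwarz inequality give, for all $z$ and $z'$,

$$\begin{aligned}|\langle(\mathcal P-\mathcal P_0)z,z'\rangle|&\le\tau\big(\delta\|\Phi_0z\|\,\|z'\|_{\mathcal A}+\|z\|_{\mathcal A}\,\delta\|\Phi_0z'\|\big)+\tau^2\|z\|_{\mathcal A}\|z'\|_{\mathcal A}\\&\le\rho\,\|z\|_0\|z'\|_0.\end{aligned}$$

In particular, $\mathcal P\succeq(1-\rho)\mathcal P_0$.

Since $\mathcal Pd=\mathcal P_0d^0$, we have $\mathcal P(d-d^0)=(\mathcal P_0-\mathcal P)d^0$. Taking the inner product with $d-d^0$ yields

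$$\|d-d^0\|_0\le\frac\rho{1-\rho}\|d^0\|_0.$$

Similarly, $\|d\|_{\mathcal P}^2=\langle\mathcal P_0d^0,d\rangle$ yields $\|d\|_{\mathcal P}\le\|d^0\|_0/\sqrt{1-\rho}$. Combining these bounds with (9), we obtain

$$\|(z_k-z_{k-1})-d^0\|_0\le\frac{\zeta+\rho}{1-\rho}\|d^0\|_0\le\frac{1/50+13/144}{131/144}\cdot\frac{\|d^0\|_0}{\sqrt J}\le\frac{\|d^0\|_0}{8\sqrt J}.\qquad\square$$

We can now prove the main result.

**Theorem 2.** *Suppose that Equation (2) has a unique solution, and let $\alpha_i,\mu_t>0$ be arbitrary. If $\bar\nu\ge\nu$ and $2^J\ge\hat\kappa/\bar\nu$, then for every $x$ the output of Algorithm 2 satisfies*

$$\|f-\mathcal Lx^+\|\le\tfrac12\|f-\mathcal Lx\|.$$

**Proof.** Split the errors and the corrections of Lemma 5 as

$$e_k=z^*-z_k=\mathcal Uu_k+h_k,\qquad d_k^0=\mathcal Ub_k+g_k,\qquad h_k,g_k\in\mathcal H.$$

Write $|\cdot|_k=\|\cdot\|_{\mathcal A_{\gamma_k}}$ and $r_k=\|\mathcal Lu_k\|$. Then $h_0=0$ and $r_0=\|f-\mathcal Lx\|$. Using the norm (8) of stage $k$, put

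$$\varphi_k=\|\mathcal Ub_k\|_0,\qquad\psi_k=\|g_k\|_0,\qquad\pi_k=\|z_k-z_{k-1}-d^0_k\|_0,\qquad S=\sum_{k=1}^J\pi_k^2.$$

By orthogonality, each of the two components of $z_k-z_{k-1}-d_k^0$ has norm at most $\pi_k$. Lemma 5 gives

$$S\le\frac1{64J}\sum_{k=1}^J(\varphi_k^2+\psi_k^2).\tag{10}$$

*The component in the range of $\mathcal U$.* By (8) and Lemma 4(i),

$$(\mathcal L^*\mathcal L+\delta^2\gamma_k^2I)b_k=\mathcal L^*\mathcal Lu_{k-1}.$$

Completing the square gives, for every $b$,

$$\|\mathcal L(u_{k-1}-b)\|^2+\delta^2\gamma_k^2\|b\|^2=r_{k-1}^2-\varphi_k^2+\|\mathcal U(b-b_k)\|_0^2.\tag{11}$$

The choice $b=u_{k-1}-u_k$ shows that

$$r_k^2\le r_{k-1}^2-\varphi_k^2+\pi_k^2.\tag{12}$$

The assumption on $J$ implies $\delta\gamma_1\le\sigma/6$. Hence the choice $k=1$, $b=u_0$ in (11) shows that

$$r_0^2-\varphi_1^2\le\delta^2\gamma_1^2\|u_0\|^2\le r_0^2/36.$$

Summing (12) over $k$, we obtain

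$$\sum_{k=1}^J\varphi_k^2\le r_0^2+S,\qquad r_J^2\le\frac{r_0^2}{36}+S.\tag{13}$$

*The component in $\mathcal H$.* Put $\tilde h_k=h_{k-1}-g_k$. The equation defining $d_k^0$ gives

$$\langle\mathcal A_{\gamma_k}\tilde h_k,h\rangle=\delta^2\langle\mathcal Dg_k,\mathcal Dh\rangle\qquad\text{for all }h\in\mathcal H.\tag{14}$$

Taking $h=\tilde h_k$ and expanding $\|\mathcal D(\tilde h_k+g_k)\|^2$, we find

$$\delta^2\|\mathcal D\tilde h_k\|^2+2|\tilde h_k|_k^2\le\delta^2\|\mathcal Dh_{k-1}\|^2.\tag{15}$$

By (8), both $\delta\|\mathcal D(h_k-\tilde h_k)\|$ and $|h_k-\tilde h_k|_k$ are at most $\pi_k$. Define

$$\Theta_k=\Big(\delta^2\|\mathcal Dh_k\|^2+2\sum_{p=1}^k|\tilde h_p|_p^2\Big)^{1/2}.$$

Then $\Theta_0=0$. The triangle inequality and (15) give $\Theta_k\le\Theta_{k-1}+\pi_k$, so $\Theta_J^2\le JS$. It follows that

$$\sum_{k=1}^J|h_k|_k^2\le2\sum_{k=1}^J|\tilde h_k|_k^2+2S\le3JS.\tag{16}$$

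Taking $h=g_k$ in (14) gives $\psi_k^2=\langle\mathcal A_{\gamma_k}h_{k-1},g_k\rangle\le|h_{k-1}|_k\,\psi_k$. Thus $\psi_1=0$. For $k\ge2$, the relation $\gamma_k=2\gamma_{k-1}$ gives $\psi_k\le2|h_{k-1}|_{k-1}$. By (16),

$$\sum_{k=1}^J\psi_k^2\le12JS.\tag{17}$$

*Conclusion.* Inserting (13) and (17) into (10) gives

$$S\le\frac{r_0^2}{64J}+\frac{13}{64}S,\qquad\text{and hence}\qquad S\le\frac{r_0^2}{51J}.$$

By Lemma 4(i), (13) and (16),

$$|e_J|_J^2=r_J^2+|h_J|_J^2\le\frac{r_0^2}{36}+4JS\le\Big(\frac1{36}+\frac4{51}\Big)r_0^2\le\frac{r_0^2}8.$$

Finally, $f-\mathcal Lx^+=\mathcal B(e_J-\mathcal Qe_J)$ and $\|\mathcal B\|\le\Delta=\gamma_J$. Therefore

$$\|f-\mathcal Lx^+\|\le\|\mathcal Be_J\|+\gamma_J\|\mathcal Qe_J\|\le\sqrt2\,|e_J|_J\le\frac{r_0}2.\qquad\square$$

**Corollary 1.** *Suppose that Equation (2) has a unique solution. Put*

$$J_*=\max\{1,\lceil\log_2(\hat\kappa/\nu)\rceil\},\qquad C_*=\nu J_*^{3/2}\ln(2J_*).$$

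*For $0<\xi\le1/2$, repeated cycles with $\bar\nu=\nu$ and $J=J_*$ reduce the residual norm by the factor $\xi$ in $O(C_*\ln(1/\xi))$ steps. Moreover, $C_*=O(\hat\kappa)$. The implied constants are absolute.*

**Proof.** A cycle uses $JN=O(C_*)$ steps, and $\lceil\log_2(1/\xi)\rceil$ cycles suffice. The last assertion follows from $J_*^{3/2}\ln(2J_*)=O(2^{J_*})$ and $2^{J_*}\le2\hat\kappa/\nu$. □

**Remark 2.** For Equation (1), take any weights $\alpha_i$ and choose $\mu_t=\alpha_{i(t)}$. Then $c_j=4s$, $\omega_t=1/(4s)$ and $\operatorname{cond}(\mathcal L)=\kappa$. Lemma 3 gives

$$J_*\le1+\log_2(2\sqrt s\,\kappa).$$

For bounded $\nu$, the step count is thus polylogarithmic in $s\kappa$, compared with the bounds $\kappa^2$ for WRGI and $\kappa$ for CGLS.

For general $\nu$, let $\chi$ be the largest norm of a single weighted term divided by the norm of the whole weighted operator. Then $\hat\kappa=4\sqrt{sl}\,\chi\kappa$. Our bound therefore exceeds the CGLS bound by at most a factor $O(\sqrt{sl}\,\chi)$. When $\nu$ is comparable to $\hat\kappa$, it gives no improvement over CGLS.

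Because Theorem 2 concerns the residual, its conclusion can be tested during the computation.

**Corollary 2.** *In the setting of Corollary 1, the same reduction can be achieved without knowing $\nu$ or $\sigma$, in $O\big(C_*(\ln(2+C_*)+\ln(1/\xi))\big)$ steps.*

**Proof.** The number $\Delta$ is known from the eigendecompositions. List the pairs $(\bar\nu,J)\in\{1,2,4,\dots\}^2$ in nondecreasing order of the cycle cost $JN$. Run a cycle with the current pair. Accept its output if the residual norm is at least halved. Otherwise discard the output and move to the next pair.

The pair with $\nu\le\bar\nu<2\nu$ and $J_*\le J<2J_*$ has cost $C'=O(C_*)$. By Theorem 2, the procedure never moves beyond it. The accepted cycles therefore cost $O(C'\ln(1/\xi))$ in total.

Each pair is rejected at most once, and at most $1+\log_2C'$ values of $J$ occur. For each $J$, the costs grow geometrically with $\bar\nu$ and sum to $O(C')$. The rejected cycles thus cost $O(C'\ln C')$. □

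## 4. Examples and a Lower Bound

Both examples have $s=l=1$ and $\alpha_1=\mu_t=1$. Their terms are self-adjoint, so the two inequalities in (3) coincide.

**Example 1.** Consider the three-term equation

$$AX+XA+WXW=M,\qquad X\in\mathbb C^{n\times n},$$

where

$$A=(n+1)^2\operatorname{tridiag}(-1,2,-1),\qquad W=\operatorname{diag}(g_a^{-2}),\qquad g_a=\frac a{4(n+1)}.$$

For $n\ge2$, the matrices $A$ and $W$ do not commute. We show that $\nu\le2$ for every $n$, by a discrete form of the separation argument for Schrödinger operators [23].

It suffices to treat real $X$. Denote its entries by $x_p$, where $p=(a,b)$, and put $V_p=(g_ag_b)^{-2}$. For neighboring grid points $p$ and $p'$,

$$(x_p-x_{p'})(V_px_p-V_{p'}x_{p'})=\big(\sqrt{V_p}\,x_p-\sqrt{V_{p'}}\,x_{p'}\big)^2-\big(\sqrt{V_p}-\sqrt{V_{p'}}\big)^2x_px_{p'}.$$

Since $|V_p^{-1/2}-V_{p'}^{-1/2}|\le1/(4(n+1))$, we have

$$(n+1)^2\big(\sqrt{V_p}-\sqrt{V_{p'}}\big)^2\le V_pV_{p'}/16.$$

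Sum over the edges of the grid. The boundary contributions are nonnegative and each point has at most four neighbors, so

$$\langle AX+XA,WXW\rangle\ge-\frac1{16}\sum_{\{p,p'\}}V_pV_{p'}|x_px_{p'}|\ge-\frac18\|WXW\|^2.$$

Also $\langle AX,XA\rangle=\|A^{1/2}XA^{1/2}\|^2\ge0$. Hence

$$\|AX+XA+WXW\|^2\ge\|AX\|^2+\|XA\|^2+\tfrac34\|WXW\|^2,$$

and (3) holds with $\nu^2\le3\cdot\frac43=4$.

The operator is positive definite, and its norm has order $n^4$. Its least eigenvalue is at least $256$. That eigenvalue stays bounded as $n\to\infty$: test with $vv^T$, where $v$ samples a fixed hat function supported in $[1/2,1]$. Thus $\kappa$ and $\hat\kappa$ have order $n^4$, which gives Table 1.

**Table 1.** Step bounds for Example 1, omitting the common factor $\ln(1/\xi)$.

| Algorithm | Bound |
|---|---|
| WRGI with the optimal step size | $O(n^8)$ |
| CGLS (condition number bound) | $O(n^4)$ |
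| Conjugate gradients, using definiteness (condition number bound) | $O(n^2)$ |
| Repeated cycles of Algorithm 2 | $O((\ln n)^{3/2}\ln\ln n)$ |

For the lower bound, consider equations whose unknown and right-hand side $f$ lie in the same space. Put $\mathcal K_0=\operatorname{span}\{f\}$. Let $\mathcal K_{k+1}$ be the real span of all vectors $\phi(L_t,L_t^*)v$, where $v\in\mathcal K_k$, $t$ is any term, and $\phi$ is any real polynomial in two noncommuting variables.

A *termwise method with $k$ rounds* returns an element of $\mathcal K_k$. The degree of $\phi$ is unrestricted, so resolvents of single terms are included. From a zero start, one step of WRGI, CGLS or either algorithm above uses at most two rounds.

**Example 2.** Let $0<\rho<1$. Let $G$ be the $n\times n$ lower bidiagonal matrix with diagonal entries $1$ and subdiagonal entries $-\rho$. Split $\Lambda=\operatorname{diag}(\rho^{-2a})_{a=1}^n$ as $\Lambda_1+\Lambda_2$, retaining the odd positions in $\Lambda_1$ and the even positions in $\Lambda_2$. With $e_1$ the first coordinate vector, consider

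$$G^T\Lambda_1G\,x+G^T\Lambda_2G\,\overline x=e_1,\qquad x\in\mathbb C^n.\tag{18}$$

The next proof applies a graded version of the classical chain argument [24] to this equation.

**Theorem 3.** *Let $\bar\nu\ge6$ and $\bar\kappa\ge\bar\nu^2$. There is a uniquely solvable two-term equation with $\nu\le\bar\nu$ and $\hat\kappa\le\bar\kappa$ on which every termwise method needs at least*

$$\Big\lfloor\frac{\bar\nu}{12}\ln\frac{\bar\kappa}{\bar\nu^2}\Big\rfloor$$

*rounds to reach the relative residual $\bar\nu^{-3/2}$.*

**Proof.** In Equation (18), take $\rho=1-3/\bar\nu$, and let $n-1$ be the displayed integer. The singular values of $G$ lie in $[1-\rho,2]$. The operator $L=L_1+L_2$ acts as $G^T(\Lambda_1\pm\Lambda_2)G$ on the real and imaginary parts. Hence

$$\|Lx\|\ge(1-\rho)\|\Lambda Gx\|,\qquad\|L_1x\|^2+\|L_2x\|^2\le4\|\Lambda Gx\|^2.$$

Thus $L$ is invertible, and $\nu\le\sqrt8/(1-\rho)\le\bar\nu$. Since $\ln(1/\rho)\le6/\bar\nu$, we also have

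$$\hat\kappa\le\frac{8\rho^{-2(n-1)}}{(1-\rho)^2}\le\bar\nu^2\exp\Big(\frac{12(n-1)}{\bar\nu}\Big)\le\bar\kappa.$$

The term $L_1$ is block diagonal on the index sets $\{1\},\{2,3\},\dots$, and $L_2$ is block diagonal on $\{1,2\},\{3,4\},\dots$. Vectors in $\mathcal K_k$ are therefore real and supported on the first $k+1$ coordinates.

Let $k<n-1$ and $x\in\mathcal K_k$, so that $x_n=0$. With $y=(\rho^{a-1})_{a=1}^n$ and $x_0=0$,

$$y^T\Lambda Gx=\rho^{-1}\sum_{a=1}^n\rho^{-a}(x_a-\rho x_{a-1})=\rho^{-n-1}x_n=0.$$

Consequently, $\|e_1-\Lambda Gx\|\ge1/\|y\|\ge\sqrt{1-\rho}$. Since $G^Te_1=e_1$,

$$\|e_1-Lx\|=\|G^T(e_1-\Lambda Gx)\|\ge(1-\rho)^{3/2}>\bar\nu^{-3/2}.\qquad\square$$

## 5. Concluding Remarks

For uniquely solvable systems, damping each term removes the step size restriction of [1] and permits a different step size for every term. This answers the question in Remark 1 of [1] for the damped iteration, but not for the undamped one. With geometrically varying step sizes, the iteration bound is linear in the cancellation number and polylogarithmic in the remaining conditioning.

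The analysis assumes exact arithmetic. The constants have not been optimized, and no numerical experiments are reported. For $\hat\kappa\ge\nu^3$ and the tolerance of Theorem 3, the upper and lower bounds differ by a factor of order $J_*^{1/2}\ln(2J_*)\ln(1/\xi)$. Closing this gap and treating rank-deficient or inconsistent systems remain open.

## References

1. Wu, X.; Huang, Z.; Cui, J.; Long, Y. The weighted, relaxed gradient-based iterative algorithm for the generalized coupled conjugate and transpose Sylvester matrix equations. *Axioms* **2023**, *12*, 1062.
2. Simoncini, V. Computational methods for linear matrix equations. *SIAM Rev.* **2016**, *58*, 377–441.
3. Ding, F.; Chen, T. On iterative solutions of general coupled matrix equations. *SIAM J. Control Optim.* **2006**, *44*, 2269–2284.
4. Long, Y.; Cui, J.; Huang, Z.; Wu, X. The relaxed gradient based iterative algorithm for solving the generalized coupled complex conjugate and transpose Sylvester matrix equations. *Automatika* **2024**, *65*, 1241–1258.
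5. Huang, Z.; Cui, J. Improved modified gradient-based iterative algorithm and its relaxed version for the complex conjugate and transpose Sylvester matrix equations. *Demonstr. Math.* **2024**, doi:10.1515/dema-2024-0083.
6. Zhang, H.-M.; Yin, H.-C. Conjugate gradient least squares algorithm for solving the generalized coupled Sylvester matrix equations. *Comput. Math. Appl.* **2017**, *73*, 2529–2547.
7. Qu, Z.; Gao, W.; Hinder, O.; Ye, Y.; Zhou, Z. Optimal diagonal preconditioning. arXiv:2209.00809.
8. Dereziński, M.; Epperly, E.N.; Meyer, R.A. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
9. Shamir, O. A simple complexity lower bound for solving $Ax=b$. arXiv:2609.10874.
10. De Terán, F.; Iannazzo, B.; Poloni, F.; Robol, L. Nonsingular systems of generalized Sylvester equations: An algorithmic approach. *Numer. Linear Algebra Appl.* **2019**, *26*, e2261.
11. Benner, P.; den Boef, P.; Kürschner, P.; Liu, X.; Saak, J. Reduced rank extrapolation for multi-term Sylvester equations. arXiv:2603.12979.
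12. Chen, H.; Zhang, C.-H.; Teng, Z.; Du, L. Efficient solution of generalized Sylvester equations via preconditioned alternating Anderson acceleration. arXiv:2604.15766.
13. Peaceman, D.W.; Rachford, H.H. The numerical solution of parabolic and elliptic differential equations. *J. Soc. Ind. Appl. Math.* **1955**, *3*, 28–41.
14. Birkhoff, G.; Varga, R.S. Implicit alternating direction methods. *Trans. Am. Math. Soc.* **1959**, *92*, 13–24.
15. Widlund, O.B. On the rate of convergence of an alternating direction implicit method in a noncommutative case. *Math. Comput.* **1966**, *20*, 500–515.
16. Lions, P.-L.; Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.* **1979**, *16*, 964–979.
17. Giselsson, P.; Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control* **2017**, *62*, 532–544.
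18. Pierra, G. Decomposition through formalization in a product space. *Math. Program.* **1984**, *28*, 96–115.
19. Rockafellar, R.T. Monotone operators and the proximal point algorithm. *SIAM J. Control Optim.* **1976**, *14*, 877–898.
20. Bornemann, F.A.; Deuflhard, P. The cascadic multigrid method for elliptic problems. *Numer. Math.* **1996**, *75*, 135–152.
21. Da Prato, G.; Grisvard, P. Sommes d'opérateurs linéaires et équations différentielles opérationnelles. *J. Math. Pures Appl.* **1975**, *54*, 305–387.
22. Golub, G.H.; Varga, R.S. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods, Part I. *Numer. Math.* **1961**, *3*, 147–156.
23. Everitt, W.N.; Giertz, M. Some properties of the domains of certain differential operators. *Proc. Lond. Math. Soc.* **1971**, *23*, 301–324.
24. Nemirovsky, A.S.; Yudin, D.B. *Problem Complexity and Method Efficiency in Optimization*; Wiley: New York, NY, USA, 1983.
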